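# A Bayesian Information Criterion With Optimal Error Exponents for Source Enumeration Through the Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—How small can the error probability of source enumeration be when the number of antennas $m$ is comparable with the number of snapshots $n$? We determine its logarithm to first order for a bounded number of complex Gaussian sources with unknown, unstructured steering vectors in white Gaussian noise of unknown power, when $c=m/n\to c_0\in(0,\infty)\setminus\{1\}$. Every signal eigenvalue is at least $1+h$ times the noise power, where the given level $h=h_n$ is bounded and $\liminf h_n\ge\sqrt{c_0}$. A single formula gives the optimal worst-case tradeoff between the exponents of false alarm and missed detection. A closed-form variant of the Bayesian information criterion (BIC) attains this tradeoff, and no enumerator improves on it. At the phase transition $h=\sqrt c$, the minimax error probability is $n^{-1/24+o(1)}$. The formula also describes the approach to the transition from below and the passage from polynomial to exponential decay above it.**

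***Index Terms*—Bayesian information criterion (BIC), error exponent, large antenna array, phase transition, random matrix theory, source enumeration.**

## I. Introduction

Subspace methods for direction finding need the number of sources as an input, and a wrong count affects every later step. For a large array, one therefore wants to know the smallest attainable probability of a wrong count, and a criterion that attains it.

Information criteria were brought to this problem by Wax and Kailath [2]. Rules for the regime $m/n\to c_0$ were developed in [3] and [4], and consistency conditions were obtained in [5] and [6]. Huang *et al.* [1] proposed a BIC for this regime and analyzed its probabilities of false alarm and missed detection. Their analysis stops at the phase transition of Baik, Ben Arous, and Péché [7]: a source whose eigenvalue is at most $1+\sqrt c$ times the noise power is counted as missed. They mention that likelihood ratio tests retain power below this level, but leave the subject aside.

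Earlier results on the attainable error fall into three groups.

- At a fixed level above the transition, Bianchi *et al.* [8] computed the error exponents of the generalized likelihood ratio test for one source.
- At a fixed level below it, the error cannot vanish [9], [10]. Jung *et al.* [11] found the limiting error of a rank estimator that rounds a linear spectral statistic, for spikes of a known strength.
- At the transition, one spike can be detected consistently [12, App. A]. Central limit theorems are known for the critical likelihood ratio in the Wigner model [13] and for the log-determinant at the spectral edge [14]. The number of critical spikes can be recovered from the limiting edge point process [15].

Limit laws do not determine the decay rate of a vanishing error probability. To our knowledge, the optimal rate near the transition was unknown even for one source.

In this paper, we find the optimal exponents throughout this range. The setting is a bounded number of complex Gaussian sources of unknown, possibly unequal strengths above a given bounded level, with unstructured steering vectors, white noise, and $c_0\ne1$. Each exponent is the sum of two terms. One is the large-deviation cost of moving one sample eigenvalue. The other comes from a small collective displacement of the *noise* eigenvalues, and it alone determines the exponent at the transition. The exponents do not depend on the bound on the source number. At this precision, counting is thus no harder than detecting a single source of known strength.

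The criterion rests on a statistic to which every admissible source contributes the same amount, whether or not its eigenvalue separates from the noise. The use of logarithmic test functions for counting is familiar from number rigidity [16]. The proofs also use Johansson's loop-equation method [17] and the positive association of Wishart eigenvalues [18].

Section II gives the model, and Section III the criterion. Section IV proves its optimality. Section V evaluates the result in special cases, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

An array of $m$ antennas records

$$\boldsymbol x_t=\boldsymbol A\boldsymbol s_t+\boldsymbol w_t,\qquad t=1,\dots,n.\tag{1}$$

The snapshots are independent $\mathcal{CN}(\boldsymbol 0,\boldsymbol R)$ vectors, where $\boldsymbol R=\boldsymbol A\boldsymbol R_s\boldsymbol A^H+\tau\boldsymbol I$ has eigenvalues

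$$\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}=\dots=\lambda_m=\tau .$$

The source number $d$, the eigenvalues, and the eigenvectors are unknown. Let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $\hat{\boldsymbol R}=n^{-1}\sum_t\boldsymbol x_t\boldsymbol x_t^H$.

Fix an integer $\bar m\ge1$. Let $\mathcal C_h$ consist of all such $\boldsymbol R$ with $0\le d\le\bar m$ and $\lambda_j\ge\tau(1+h)$ for every $j\le d$. The signal eigenvalues may coincide and have no upper bound. For an enumerator $\hat d$, define

$$P_{\rm fa}=\sup_{\mathcal C_h}\mathbb P(\hat d>d),\qquad P_{\rm md}=\sup_{\mathcal C_h}\mathbb P(\hat d<d).\tag{2}$$

The minimax error probability is $P^*=\inf_{\hat d}\sup_{\mathcal C_h}\mathbb P(\hat d\ne d)$.

*Assumption A:* The bound $\bar m$ is fixed, $c=m/n\to c_0\in(0,\infty)\setminus\{1\}$, and $h=h_n$ is bounded with $\liminf h_n\ge\sqrt{c_0}$.

Without the last condition, $P^*$ does not tend to zero [9], [10].

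We write $x_+=\max(x,0)$, and $a\asymp b$ when $a/b$ lies between two positive constants. The constant $C$ may change from line to line. A quantity is $\omega(a)$ if its ratio to $a$ tends to infinity.

## III. Bayesian Information Criterion for Source Enumeration

### A. Bayes Factor for One Source

Describe a source by its level $\theta=1-\tau/\lambda\in(0,1)$. The function

$$\psi(\theta)=\frac1{1-\theta}+\frac c\theta$$

has its minimum $E=(1+\sqrt c)^2$ at $\theta_c=\sqrt c/(1+\sqrt c)$. For $x\ge E$, the solutions of $\psi(\theta)=x$ are

$$\theta_\pm(x)=\frac{x-1+c\pm r(x)}{2x},\qquad r(x)=\sqrt{(x-1+c)^2-4cx}.\tag{3}$$

They satisfy $\theta_+\theta_-=c/x$ and $\theta_++\theta_-=1-(1-c)/x$. For bounded $x$, we have $|\theta_\pm(x)-\theta_c|\asymp\sqrt{x-E}$.

Let $\mu$ be the Marchenko–Pastur law of ratio $c$. Its upper edge is $E$, and $\theta_-(x)=c\int(x-y)^{-1}d\mu(y)$. With $U(x)=\int\log(x-y)\,d\mu(y)$ and $\theta=\theta_-(x)$,

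$$cU(x)=\log(1-\theta)-c\log(e\theta/c)+\theta x.\tag{4}$$

Indeed, both sides have derivative $\theta_-(x)$, and their difference vanishes at infinity.

Let $\tau=1$. The Bayes factor of one source of level $\theta$ with a uniformly random unit eigenvector $\boldsymbol v$, against no source, is

$$L(\theta)=(1-\theta)^n\,\mathbb E_{\boldsymbol v}e^{n\theta\boldsymbol v^H\hat{\boldsymbol R}\boldsymbol v}=(1-\theta)^n\frac{(m-1)!}{(n\theta)^{m-1}}Z(n\theta).\tag{5}$$

Here $Z$ is the convolution of the $m$ functions $e^{\ell_it}1_{\{t>0\}}$. The second equality holds because $(|v_i|^2)$ is uniform on the simplex. Since $Z(t)e^{-\ell_1t}$ is nondecreasing, differentiating (5) gives

$$\log\frac{L(\theta)}{L(\theta')}\ge n\int_{\theta'}^{\theta}\big(\ell_1-\psi(t)\big)\,dt,\qquad\theta'\le\theta.\tag{6}$$

Set $\theta_h=h/(1+h)$, $\bar\theta=\max(\theta_h,\theta_c)$, and $\bar x=\psi(\bar\theta)$. Define

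$$I_0(x)=\int_E^x(\theta_+-\theta_-)\,dz=\int_{\theta_-(x)}^{\theta_+(x)}(x-\psi)\,d\theta,\qquad x\ge E,\tag{7a}$$

$$I_1(x)=\int_x^{\bar x}(\bar\theta-\theta_+)\,dz=\int_{\theta_+(x)}^{\bar\theta}(\psi-x)\,d\theta,\qquad E\le x\le\bar x.\tag{7b}$$

On $[E,\bar x]$, let

$$\phi(x)=n[I_0(x)-I_1(x)]=n\int_{\theta_-(x)}^{\bar\theta}(x-\psi)\,d\theta,\tag{8}$$

and extend $\phi$ continuously by constants on both sides. This function is nondecreasing, and it vanishes identically if $h\le\sqrt c$. In view of (6), it measures the evidence carried by one separated eigenvalue.

### B. Proposed BIC Variant

The evidence carried by the other eigenvalues is described by

$$\eta_0=\max\Big\{\frac{(\sqrt c-h)_+^2}{h},\ n^{-2/3}e^{\sqrt{\log n}}\Big\},\qquad T=\frac12\log\frac1{\eta_0}.\tag{9}$$

Assumption A gives $T\to\infty$. If $h\ge\sqrt c-O(n^{-1/3})$, then $T\sim\frac13\log n$. Put

$$f(x)=-\log\big(\eta_0+(E-x)_+\big)-\frac12\log\Big(1+\frac{\min\{(x-E)_+,1\}}{\eta_0}\Big).\tag{10}$$

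With $\hat\tau=(m-\bar m)^{-1}\sum_{i>\bar m}\ell_i$, let $\mathcal T$ be the point of $[0,\bar mT]$ nearest to

$$\sum_{i=1}^mf(\ell_i/\hat\tau)+mU(E+\eta_0).\tag{11}$$

A parameter $s\in(0,1)$ selects the operating point. Let $x_s\in[E,\bar x]$ be the unique solution of

$$\theta_+(x_s)=(1-s)\theta_-(x_s)+s\bar\theta.\tag{12}$$

It minimizes $(1-s)I_0+sI_1$, and we denote the minimum by $J_s$. Define

$$F_s=\frac{s^2}2T+nI_0(x_s),\qquad M_s=\frac{(1-s)^2}2T+nI_1(x_s),\qquad\gamma=F_s-M_s.\tag{13}$$

The proposed criterion is

$$\mathrm{BIC}(k)=\frac{(\mathcal T-kT)^2}{T}-2\sum_{j=1}^k\phi(\ell_j/\hat\tau)+2k\gamma,\qquad\hat d=\arg\min_{0\le k\le\bar m}\mathrm{BIC}(k).\tag{14}$$

**Table I. Steps of the proposed enumerator**

| Step | Operation |
|---|---|
| 1 | From $m,n,h,s$, compute $\eta_0$, $T$, and $\gamma$. |
| 2 | Compute $\ell_1,\dots,\ell_m$, $\hat\tau$, and $\mathcal T$. |
| 3 | Minimize (14). |

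*Remark:* The first term of (14) treats $\mathcal T$ as Gaussian with mean $kT$ and variance $T$. The second adds the evidence of individual eigenvalues. The third corresponds to prior odds $e^{-\gamma}$ for each additional source. This interpretation is not used in the proofs. For $h=\sqrt c$ and $s=1/2$, the rule simply rounds $\mathcal T/T$.

## IV. Performance Analysis

### A. Optimal Probabilities of False Alarm and Missed Detection

Let $q=n(\bar x-E)^{3/2}$ and $\Xi=T+q$. At $x_s$, (12) gives

$$\theta_+-\theta_-=s(\bar\theta-\theta_-),\qquad\bar\theta-\theta_+=(1-s)(\bar\theta-\theta_-).$$

Together with (7), this yields

$$F_s\asymp s^2T+s^3q,\qquad M_s\asymp(1-s)^2\,\Xi.\tag{15}$$

*Theorem 1:* Let Assumption A hold, and let $s=s_n$ stay in a compact subset of $(0,1)$.

(i) The enumerator (14) satisfies

$$P_{\rm fa}\le e^{-(1-o(1))F_s},\qquad P_{\rm md}\le e^{-(1-o(1))M_s}.\tag{16}$$

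(ii) Every enumerator, even one that is given $\tau$, satisfies

$$e^{F_s}P_{\rm fa}+e^{M_s}P_{\rm md}\ge e^{-o(\Xi)}.\tag{17}$$

(iii) Consequently,

$$-\log P^*=(1+o(1))\max_{0\le s\le1}\Big\{\frac{s(1-s)}2\,T+nJ_s\Big\}.\tag{18}$$

Part (ii) uses the absence of structure in the steering vectors. For an array with a known manifold, it still applies to every enumerator based on the sample eigenvalues, whose law does not depend on the eigenvectors of $\boldsymbol R$.

### B. Auxiliary Results

By scale invariance, take $\tau=1$ and write $\hat{\boldsymbol R}=\boldsymbol R^{1/2}\boldsymbol S\boldsymbol R^{1/2}$. The white sample covariance matrix $\boldsymbol S$ has eigenvalues $y_1\ge\dots\ge y_m$ and an independent Haar matrix of eigenvectors. Interlacing gives

$$y_i\le\ell_i,\qquad\ell_{i+d}\le y_i.\tag{19}$$

The $p=\min(m,n)$ nonzero eigenvalues of $\boldsymbol S$ have the ordered density

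$$\pi(y)\propto\prod_{i<j\le p}(y_i-y_j)_+^2\prod_{i\le p}y_i^{|m-n|}e^{-ny_i}.$$

Whether $m<n$ or $m>n$,

$$\partial_i\log\pi=2\sum_{j\le m,\ j\ne i}\frac1{y_i-y_j}-n\Big(1-\frac{1-c}{y_i}\Big).\tag{20}$$

Let $N(u)=\#\{i:y_i>E-u\}$ and $\bar N(u)=m\mu((E-u,\infty))$. Put $\Lambda=\exp\{(\log\log n)^3\}$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. We use four known facts.

- **F1** [19, Thm. 3.3]. With overwhelming probability, $\sup_u|N(u)-\bar N(u)|\le\Lambda$ and $y_1\le E+\Lambda n^{-2/3}$. Call this event $\Omega$.
- **F2** ([20], [21]; see [22, (8), (9), (11), (20)]). The count $N(u)$ is distributed as a sum of independent Bernoulli variables, and $\sup_u|\mathbb EN(u)-\bar N(u)|\le C$. For each $\delta>0$, $\operatorname{Var}N(u)\le C_\delta\log\bar N(u)$ whenever $\delta\log n\le\bar N(u)\le(1-\delta)p$.
- **F3** [23]. The variable $n^{2/3}(y_1-E)$ converges to a rescaled Tracy–Widom law.
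- **F4** [18]. The density $\pi$ is multivariate totally positive of order two. Hence events that are increasing in $(y_1,\dots,y_p)$ are positively correlated.

With $\tilde y_i=\min(y_i,E)$, define

$$\xi_\eta=mU(E+\eta)-\sum_i\log(E+\eta-\tilde y_i)=\int_0^\infty\frac{N(u)-\bar N(u)}{\eta+u}\,du,\tag{21}$$

$$\Delta_\eta=\int_0^\infty\frac{\eta\,|N(u)-\bar N(u)|}{(\eta+u)^2}\,du.$$

Write $\xi=\xi_{\eta_0}$. Throughout, $n^{-2/3}\le\eta\le C$ and $Q=n\eta^{3/2}$. Differentiating (21) shows that, for $z-E\asymp\eta$,

$$\sum_i\frac1{z-\tilde y_i}=n\theta_-(z)+O\Big(\frac{\Delta_\eta}\eta\Big),\qquad\sum_i\frac1{(z-\tilde y_i)^2}=-n\theta_-'(z)+O\Big(\frac{\Delta_\eta}{\eta^2}\Big),\tag{22}$$

where $-n\theta_-'(z)\asymp Q/\eta^2$.

Cantelli's inequality gives $\mathbb P(X>\mathbb EX-1)\ge1/(1+\operatorname{Var}X)$. We have $|\xi_\eta|\le Cn\log n$, and F2 gives $|\mathbb E\xi_\eta|\le C\log n$. Therefore, for either sign and large $n$,

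$$\mathbb P(\pm\xi_\eta\ge-C\log n)\ge n^{-3}.\tag{23}$$

In the following lemmas, $\delta>0$ is fixed.

*Lemma 1:* If $Q\ge\delta\log n$, then $\mathbb P(\Delta_\eta>aQ)=e^{-\omega(Q)}$ for every fixed $a>0$.

*Lemma 2:*

(a) For every $x\ge E$, $\mathbb P(y_1\ge x)\le e^{-nI_0(x)}$.

(b) If $Q\ge\delta\log n$, then $\mathbb P(y_1\ge E+\eta)\ge e^{-nI_0(E+\eta)-o(Q)}$.

(c) If $q\ge\delta\log n$ and $d\ge1$, then $\mathbb P(\ell_d\le x)\le e^{-nI_1(x)+o(q)}$, uniformly over $x\in[E,\bar x]$ and $\mathcal C_h$.

The next lemma shows that $\xi$ has Gaussian tails and decouples from individual eigenvalues at the precision we need.

*Lemma 3:* Let $G$ be a function of $\boldsymbol S$ with $|G|\le C\log n$. Suppose that, for every $a>0$, $G$ changes by at most $Cn\sqrt{\eta_0}\,a$ when each $y_i$ is multiplied by a factor in $[e^{-a},e^a]$ and the eigenvectors are kept. Then, for $0\le t\le3$, $0\le B\le C\log n$, and either sign,

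$$\mathbb Ee^{t\min(\pm\xi,B)+G}\le e^{t^2T/2+O(1)}\,\mathbb Ee^G.\tag{24}$$

Moreover, $\mathbb P(\xi\ge sT)\ge e^{-s^2T/2-o(T)}$.

The following lemma explains the choice of $f$: every admissible source adds $T$ to the statistic.

*Lemma 4:* Uniformly over $\mathcal C_h$, with overwhelming probability,

$$\sum_if(\ell_i/t)+mU(E+\eta_0)=dT+\xi+O(1+n|t-1|)\quad\text{for all }|t-1|\le n^{-3/4}.\tag{25}$$

*Lemma 5:* Let $d=0$. There is a constant $a>0$ such that, on the event $\Delta_\eta\le aQ$,

$$\log L\big(\theta_-(E+\eta)\big)\ge\xi_\eta+\tfrac14\log\eta-C-C\Delta_\eta^2/Q.\tag{26}$$

It suffices to prove Theorem 1 along subsequences. We may thus assume that $q/\Xi$ and $\Xi/\log n$ converge in $[0,\infty]$, and that the same term attains the maximum in (9) for every $n$.

### C. Proof of Part (i)

We first show that

$$\mathbb Ee^{s\phi(y_1)}\le e^{-nJ_s+o(\Xi)},\qquad\mathbb Ee^{-(1-s)\phi(\ell_d)}\le e^{-nJ_s+o(\Xi)}.\tag{27}$$

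If $q=o(\Xi)$, this holds because $\phi$ and $nJ_s$ are $O(q)$. Otherwise $h>\sqrt c$ and $q\ge\delta\log n$ for some $\delta>0$. Divide $[E,\bar x]$ into $k$ equal cells, on each of which $nI_0$ and $nI_1$ vary by $O(q/k)$. Lemma 2(a) and (c) bound the probabilities that the projections of $y_1$ and $\ell_d$ onto $[E,\bar x]$ fall in a given cell. Moreover,

$$s\phi-nI_0=-(1-s)\phi-nI_1=-n[(1-s)I_0+sI_1]\le-nJ_s.$$

Summing over the cells and letting $k$ grow proves (27).

Next, let $K=\Xi^{2/3}$. By (19), $\sum_{i>\bar m}\ell_i$ lies between $\operatorname{tr}\boldsymbol S-\bar my_1$ and $\operatorname{tr}\boldsymbol S$. The variable $n\operatorname{tr}\boldsymbol S$ is Gamma distributed with shape $mn$, so $\mathbb P(|\operatorname{tr}\boldsymbol S-m|>K)\le2e^{-K^2/C}$. Lemma 2(a) gives $\mathbb P(y_1>K)=e^{-\omega(n)}$. Hence, outside an event of probability $e^{-\omega(\Xi)}$,

$$|\hat\tau-1|\le CK/n,\qquad\phi(\ell_j/\hat\tau)=\phi(\ell_j)+O(K).\tag{28}$$

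The increments

$$b_k=\tfrac12[\mathrm{BIC}(k-1)-\mathrm{BIC}(k)]=\mathcal T-(k-\tfrac12)T+\phi(\ell_k/\hat\tau)-\gamma$$

decrease strictly in $k$. A false alarm therefore requires $b_{d+1}\ge0$, and a miss requires $b_d\le0$.

Suppose first that $\Xi=O(\log n)$, and put $B=\bar mT$. Lemma 4 and (28) give, outside an event of probability $e^{-\omega(\Xi)}$,

$$\pm(\mathcal T-dT)\le\min\{(\pm\xi)_+,B\}+O(K).$$

Since $\ell_{d+1}\le y_1$, Markov's inequality yields

$$\mathbb P(b_{d+1}\ge0)\le e^{-s(T/2+\gamma)+O(K)}\,\mathbb E\big[(1+e^{s\min(\xi,B)})e^{s\phi(y_1)}\big]+e^{-\omega(\Xi)},$$

$$\mathbb P(b_d\le0)\le e^{-(1-s)(T/2-\gamma)+O(K)}\,\mathbb E\big[(1+e^{(1-s)\min(-\xi,B)})e^{-(1-s)\phi(\ell_d)}\big]+e^{-\omega(\Xi)}.$$

Lemma 3 applies to both expectations. Indeed, $|\phi|=O(\log n)$, and $\phi$ has Lipschitz constant $O(n^{2/3}q^{1/3})=O(n\sqrt{\eta_0})$ and is constant outside a bounded interval. Also, multiplying the $y_i$ by factors in $[e^{-a},e^a]$ multiplies $\ell_d$ by such a factor, by the min–max principle.

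Put $C_s=s(1-s)T/2+nJ_s$. By (24) and (27),

$$P_{\rm fa}\le e^{-C_s-s\gamma+o(\Xi)},\qquad P_{\rm md}\le e^{-C_s+(1-s)\gamma+o(\Xi)}.\tag{29}$$

If instead $\Xi/\log n\to\infty$, then $T$ and $\mathcal T$ are $o(\Xi)$, and (29) follows from (27), (28), and Markov's inequality alone.

Finally, $C_s=(1-s)F_s+sM_s$, so the exponents in (29) are $-F_s+o(\Xi)$ and $-M_s+o(\Xi)$. By (15), this is (16). ∎

### D. Proof of Parts (ii) and (iii)

Probabilities in this subsection refer to $d=0$. For any $\theta\ge\theta_h$, averaging over the direction of one source of level $\theta$ gives

$$P_{\rm fa}\ge\mathbb P(\hat d\ge1),\qquad P_{\rm md}\ge\mathbb E[L(\theta)1_{\{\hat d=0\}}].$$

Hence, for every $A\ge0$,

$$e^{F_s}P_{\rm fa}+e^{M_s}P_{\rm md}\ge e^{F_s-A}\,\mathbb P\big(\log L(\theta)\ge\gamma-A\big).\tag{30}$$

Note that $\gamma=(s-\frac12)T+\phi(x_s)$.

*Case 1: The first term attains the maximum in (9).* Then $\theta_h=\theta_-(E+\eta_0)$, $\phi=0$, and $F_s=s^2T/2$. On $\Omega$, we have $\Delta_{\eta_0}\le\Lambda$, and $\Lambda^2=o(n\eta_0^{3/2})$. Lemma 5 thus gives $\log L(\theta_h)\ge\xi-T/2-C$. The last assertion of Lemma 3 and (30) prove (17).

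*Case 2: The second term attains the maximum.* Then $T\sim\frac13\log n$. Fix $\delta\in(0,1)$ and set

$$x=E+\eta=\max\{x_s,\ E+(\delta\Xi/n)^{2/3}\}.$$

Then $\delta\Xi\le Q\le\Xi$ and $nI_0(x)\le nI_0(x_s)+C\delta\Xi$, with $C$ independent of $\delta$. We claim that

$$\mathbb P(\xi_\eta\ge sT-\delta\Xi)\ge e^{-s^2T/2-o(\Xi)}.\tag{31}$$

If $\Xi/\log n\to\infty$, the claim follows from (23). Otherwise $\eta<\eta_0$, and (21) shows that $\zeta=\xi_\eta-\xi$ is increasing in the eigenvalues. The kernel representing $\zeta$ has integral $\log(\eta_0/\eta)\le\sqrt{\log n}$. Thus F2 gives $\mathbb E\zeta\ge-C\sqrt{\log n}$, and F1 gives $\operatorname{Var}\zeta\le C\Lambda^2\log n$. By Cantelli's inequality,

$$\mathbb P(\zeta\ge-C\sqrt{\log n})\ge n^{-o(1)}.$$

The event $\{\xi\ge sT\}$ is also increasing, so F4 and Lemma 3 prove (31).

Applying F4 again, together with Lemma 2(b), we obtain

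$$\mathbb P(y_1\ge x,\ \xi_\eta\ge sT-\delta\Xi)\ge e^{-F_s-C\delta\Xi-o(\Xi)}.\tag{32}$$

By Lemma 1, this bound survives intersection with $\{\Delta_\eta\le aQ\}$ for any fixed $a>0$. Choose $a$ small in terms of $\delta$. The last integral in (8) is nondecreasing for all $x\ge E$. On the intersection, (6) and Lemma 5 therefore give, for large $n$,

$$\log L(\bar\theta)\ge\log L(\theta_-(x))+\phi(x_s)\ge sT-\tfrac16\log n+\phi(x_s)-2\delta\Xi\ge\gamma-3\delta\Xi.$$

Substituting into (30) and letting $\delta\to0$ proves (ii).

For (iii), observe that $C_s$ is concave with derivative $M_s-F_s$. At its maximum, $F_s=M_s=C_s$. By (15), the maximizer stays in a compact subset of $(0,1)$. Parts (i) and (ii) at this point give (18). ∎

## V. Special Cases and Comparison

The comparison in this section is analytic. No simulations are reported.

### A. Explicit Error Rates

*Corollary 1:* Let Assumption A hold.

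(a) If $n^{-1/3}\le\sqrt c-h\to0$, then $P^*=(\sqrt c-h)^{1/8+o(1)}$.

(b) If $|h-\sqrt c|=O(n^{-1/3})$, then

$$P^*=n^{-1/24+o(1)}.\tag{33}$$

For $\alpha,\beta>0$, the bounds $P_{\rm fa}\le n^{-\alpha}$ and $P_{\rm md}\le n^{-\beta}$ can be met together for large $n$ if $\sqrt\alpha+\sqrt\beta<1/\sqrt6$. They cannot be met if $\sqrt\alpha+\sqrt\beta>1/\sqrt6$.

(c) Let $w^3=n(h-\sqrt c)^3/[\sqrt c(1+\sqrt c)^2]$. If $w^3/\log n\to\kappa\in(0,\infty)$, then $P^*=n^{-e(\kappa)+o(1)}$, where

$$e(\kappa)=\max_{0\le s\le1}s(1-s)\Big[\frac16+\frac{4\kappa}{3(2-s)^2}\Big].\tag{34}$$

(d) If $h>\sqrt{c_0}$ is fixed, then $-\log P^*\sim nI_0(x^\circ)$, where $x^\circ\in(E,\bar x)$ solves $I_0=I_1$.

*Proof:* In (a) and (b), $q=O(1)$, so the maximum in (18) is $T/8+O(1)$. In (a), $T\sim-\log(\sqrt c-h)$. In (b), $F_s\sim\frac{s^2}6\log n$ and $M_s\sim\frac{(1-s)^2}6\log n$. The tradeoff follows on taking $s=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$.

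For (c), expand $\psi$ to second order at $\theta_c$, and write $\theta_+(x)-\theta_c=\rho(\bar\theta-\theta_c)$. Up to $o(w^3)$, (7) gives

$$nI_0=\tfrac43\rho^3w^3,\qquad nI_1=\tfrac13(1-\rho)^2(1+2\rho)w^3.$$

Equation (12) gives $\rho\to s/(2-s)$, and substitution yields (34). In (d), $T=o(n)$, and $J_s$ is maximal where $I_0(x_s)=I_1(x_s)$. ∎

### B. Comparison With Existing Rules

For $m<n$, the criterion of [1] at order $k$ exceeds its value at order zero by $mk\log(2n)+O(n)$ whenever $\ell_1/\hat\tau$ is bounded. For bounded signal eigenvalues, it therefore selects zero sources with probability tending to one. In contrast, (14) has exponentially small errors at every fixed level above the transition.

Now let $c_0<1$ and $h=\sqrt c$. The variable $n^{2/3}(\ell_1/\tau-E)$ has a Tracy–Widom limit with no source, and it remains tight with one critical source [7]. Consider a rule that reports a source exactly when $\ell_1/\tau$ exceeds a deterministic threshold. If its $P_{\rm fa}$ tends to zero, then its $P_{\rm md}$ tends to one. The decay in (33) comes from reading the noise eigenvalues.

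## VI. Conclusion

Under Assumption A, we have determined the optimal worst-case exponents of false alarm and missed detection, and given a closed-form criterion that attains them. Sources at the phase transition can be counted with vanishing error, but no enumerator does better than $n^{-1/24+o(1)}$ in the worst case. The results concern the first order of the logarithm of the error and do not give finite-sample constants. Real-valued data, $c_0=1$, and a growing number of sources have not been treated.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Put $b=a'Q$ for a small fixed $a'$. Define $u_j$ by $\bar N(u_j)=jb$ for $1\le j\le p/b-1$. Suppose that

$$|N(u_j)-jb|\le bj^{3/5}\quad\text{for all }j.\tag{A.1}$$

By monotonicity, $|N-\bar N|\le C(b+b^{2/5}\bar N^{3/5})$ on $[0,\infty)$. Since $\bar N(u)\le CQ(u/\eta)^{3/2}$, integration gives $\Delta_\eta\le C(a')^{2/5}Q$. This is at most $aQ$ if $a'$ is small.

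It remains to show that (A.1) fails with probability $e^{-\omega(Q)}$. Fix $\delta'>0$. For $jb\le(1-\delta')p$, F2 and Bennett's inequality bound the $j$th failure probability by $2\exp(-\frac14bj^{3/5}\log b)$. These bounds sum to $e^{-\omega(Q)}$. If $Q\asymp n$, a small $\delta'$ covers all $j$.

If $Q=o(n)$, take $\delta'=1/2$. For each of the at most $p/b$ remaining indices, Hoeffding's inequality gives the bound $2\exp\{-b(p/b)^{1/5}/C\}$. The sum is again $e^{-\omega(Q)}$. Passing to subsequences completes the proof. ∎

*Proof of Lemma 2(a):* By (19), adding a source of level $\theta_-(x)$ can only increase the largest eigenvalue. With (6) and (7a), this gives

$$\mathbb P(y_1\ge x)\le\mathbb E[L(\theta_-(x))1_{\{y_1\ge x\}}]\le e^{-nI_0(x)}\,\mathbb EL(\theta_+(x))=e^{-nI_0(x)}.\qquad∎$$

*Proof of Lemma 2(b):* By F3 and Lemma 1, the event

$$\{E-n^{-2/3}\le y_1\le E,\ \Delta_\eta\le aQ\}$$

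has probability bounded away from zero. Translate $y_1$ by $\eta+n^{-2/3}$ and keep the other eigenvalues. This preserves Lebesgue measure and maps the event into $\{y_1\ge E+\eta\}$.

The change of $\log\pi$ is the integral of (20) along the path of $y_1$. Fix a small $b>0$. At a position $z\ge E+b\eta$, (22) shows that the integrand is

$$-n\big(\theta_+(z)-\theta_-(z)\big)+O_b\big((aQ+1)/\eta\big).$$

The preceding part of the path has length at most $2b\eta$. There, the sum in (20) is at least its value at $E+b\eta$, so the integrand is at least $-CQ/\eta-O_b((aQ+1)/\eta)$. The total change is therefore at least

$$-nI_0(E+\eta)-CbQ-O_b(aQ)-o(Q).$$

Let $a\to0$ and then $b\to0$. ∎

*Proof of Lemma 2(c):* Take $\eta=\bar x-E$, so that $Q=q$. It suffices to treat $x\ge E+b\eta$ for each fixed $b>0$, because $nI_1$ changes by $O(bq)$ on the omitted interval.

In the eigenbasis of $\boldsymbol R$, the nonzero $\ell_i$ are the nonzero eigenvalues of

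$$\boldsymbol W+n^{-1}\boldsymbol Y^H\operatorname{diag}(\lambda_1,\dots,\lambda_d)\boldsymbol Y.$$

Here $\boldsymbol Y$ is a standard complex Gaussian $d\times n$ matrix. The independent $n\times n$ matrix $\boldsymbol W$ is formed from the other $m-d$ rows.

Lower every eigenvalue of $\boldsymbol W$ above $E$ to $E$, obtaining $\tilde{\boldsymbol W}$, and lower every $\lambda_j$ to $1/(1-\bar\theta)$. With $\boldsymbol D=(x-\tilde{\boldsymbol W})^{-1}$, the Schur complement shows that

$$\ell_d\le x\quad\Longrightarrow\quad\lambda_{\min}(\boldsymbol Y\boldsymbol D\boldsymbol Y^H)\le n(1-\bar\theta).\tag{A.2}$$

The counting functions of the positive eigenvalues of $\boldsymbol W$ and $\boldsymbol S$ differ by at most $d$. Hence, for any fixed $a>0$, Lemma 1 and (22) give, with probability $1-e^{-\omega(q)}$,

$$\big|\operatorname{tr}(z-\tilde{\boldsymbol W})^{-1}-n(1-\theta_+(z))\big|\le aq/\eta\quad(x\le z\le\bar x),\qquad\operatorname{tr}\boldsymbol D^2\le C_bq/\eta^2.$$

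Condition on such a $\boldsymbol W$, and note that $\|\boldsymbol D\|\le1/(b\eta)$. By Bernstein's inequality, there is a constant $K_0$ such that

$$\mathbb P\big(\|\boldsymbol Y\boldsymbol D\boldsymbol Y^H-(\operatorname{tr}\boldsymbol D)\boldsymbol I\|>K_0q/\eta\big)\le Ce^{-nI_1(E)}.$$

Outside this event, the right side of (A.2) implies $\boldsymbol v^H\boldsymbol Y\boldsymbol D\boldsymbol Y^H\boldsymbol v\le n(1-\bar\theta)+aq/\eta$ for some $\boldsymbol v$ in a net of the unit sphere of $\mathbb C^d$. The size of the net does not depend on $n$.

For each $\boldsymbol v$, Chernoff's bound with parameter $\bar x-x$ bounds this probability by

$$\exp\Big\{(\bar x-x)\big[n(1-\bar\theta)+aq/\eta\big]-\int_x^{\bar x}\operatorname{tr}(z-\tilde{\boldsymbol W})^{-1}dz\Big\}\le e^{-nI_1(x)+2aq}.$$

Sum over the net and let $a\to0$. ∎

## Appendix B: Proof of Lemma 3

Put $H=t\min(\pm\xi,B)+G$ and $\Psi(t)=\log\mathbb Ee^H$. Let $\langle\cdot\rangle$ denote expectation with weight $e^{H-\Psi(t)}$. By (23), this weight is at most $n^C$.

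Let $z_0=E+\eta_0$. For $z\in[z_0,n]$, define

$$v(y)=\frac{y}{z-\min(y,E+\eta_0/2)}.$$

Integration by parts against $\pi$, with the eigenvectors fixed, gives

$$\Big\langle\sum_{i\le p}\big[v'(y_i)+v(y_i)\,\partial_i\log\pi+v(y_i)\,\partial_iH\big]\Big\rangle=0.\tag{B.1}$$

After symmetrizing the sum in (20), the integrand is bounded by a polynomial in $n$ and $y_1$. The complement of $\Omega$ therefore contributes $O(n^{-D})$ for every $D$, and we restrict the averages to $\Omega$.

On $\Omega$, we have $v(y_i)=y_i/(z-y_i)$. Put

$$g=\frac1n\sum_{i\le m}\frac1{z-y_i},\qquad X(z)=n\big(g-\theta_-(z)\big).$$

By (20), the first two terms of (B.1) sum to

$$n^2[zg^2-(z-1+c)g+c]=-n\,r(z)X(z)+zX(z)^2.$$

F1 gives $|X(z)|\le C\Lambda/(z-E)$ and $\xi=\int_{z_0}^nX(z)\,dz+o(1)$. Consequently,

$$\langle\xi\rangle=\int_{z_0}^n\frac{\langle zX(z)^2\rangle+\big\langle\sum_iv(y_i)\partial_iH\big\rangle}{n\,r(z)}\,dz+o(1).\tag{B.2}$$

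We estimate the terms using $r(z)\asymp\sqrt{z(z-E)}$. The quadratic term contributes $O(\Lambda^2/(n\eta_0^{3/2}))=o(1)$. The hypothesis on $G$ gives $|\sum_iv(y_i)\partial_iG|\le Cn\sqrt{\eta_0}/(z-E)$, which contributes $O(1)$. Finally, F1 gives

$$\sum_iv(y_i)\,\partial_i\xi=m\int\frac{y\,d\mu(y)}{(z-y)(z_0-y)}+O\Big(\frac{\Lambda}{(z-E)\eta_0}\Big),$$

and the error term contributes $o(1)$.

To evaluate the main term, substitute $k=c\int y(z-y)^{-1}d\mu(y)=z\theta_-(z)-c$, and let $k_0$ be its value at $z_0$. Then $z=(1+k)(1+c/k)$ and $dz/r(z)=-dk/k$. Therefore

$$\int_{z_0}^\infty\frac c{r(z)}\int\frac{y\,d\mu(y)}{(z-y)(z_0-y)}\,dz=\int_0^{k_0}\frac{k_0\,dk}{c-kk_0}=-\log\Big(1-\frac{k_0^2}c\Big).$$

This equals $T+O(1)$, since $\sqrt c-k_0\asymp\sqrt{\eta_0}$. The range $z>n$ contributes $o(1)$. We have thus shown that

$$\langle\pm\xi\rangle=tT\,\langle1_{\{\pm\xi<B\}}\rangle+O(1).\tag{B.3}$$

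Hence $\Psi'(t)=\langle\min(\pm\xi,B)\rangle\le tT+O(1)$, and integration proves (24).

For the last assertion, take the plus sign, $G=0$, and $B=4\log n$. For $t\le2$,

$$\langle1_{\{\xi\ge B\}}\rangle\le e^{-B+\Psi(t+1)-\Psi(t)}=O(n^{-3}),$$

because $T\le\frac13\log n$. Since $|\xi|\le Cn\log n$, (B.3) now gives $\Psi(t)=t^2T/2+O(1)$ on $[0,2]$.

Fix a small $\delta>0$ and take $t=s+\delta$. By Chernoff's bound, the weighted probability of $sT\le\xi\le(s+2\delta)T$ tends to one. Thus, for large $n$,

$$\mathbb P(\xi\ge sT)\ge\tfrac12\exp\{\Psi(t)-t(s+2\delta)T\}.$$

Letting $\delta\to0$ completes the proof. ∎

## Appendix C: Proof of Lemma 4

All estimates below hold with overwhelming probability. Let $\boldsymbol V$ contain the signal eigenvectors of $\boldsymbol R$, and set

$$\theta_j=1-1/\lambda_j,\qquad\boldsymbol\Theta=\operatorname{diag}(\theta_j),\qquad\epsilon=\sqrt{\eta_0},\qquad\epsilon_j=|\theta_j-\theta_c|+\epsilon.$$

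By (9), $\theta_j\ge\theta_c-C\epsilon$. We use the standard finite-rank reduction (see [25]). With $\boldsymbol H(z)=z\boldsymbol V^H(z-\boldsymbol S)^{-1}\boldsymbol V$,

$$\det(z-\hat{\boldsymbol R})=\det(z-\boldsymbol S)\,\det(\boldsymbol I-\boldsymbol\Theta\boldsymbol H(z))\prod_{j\le d}\lambda_j.\tag{C.1}$$

For real $z>y_1$, Sylvester's law of inertia shows that $\ell_j>z$ exactly when the $j$th eigenvalue of $\boldsymbol\Theta^{1/2}\boldsymbol H(z)\boldsymbol\Theta^{1/2}$ exceeds one.

Let $z$ be deterministic, with $\operatorname{Re}z\ge E$ and $\eta_0/C\le|z-E|\le C$. F1 gives

$$\frac zm\operatorname{tr}(z-\boldsymbol S)^{-1}=\frac1{\theta_+(z)}+O\Big(\frac\Lambda{n|z-E|}\Big),\qquad\|(z-\boldsymbol S)^{-1}\|_F^2\le\frac{Cn}{|z-E|^{1/2}}.$$

A Haar unit vector is a normalized Gaussian vector. By Bernstein's inequality and polarization, $\boldsymbol H(z)$ therefore differs from $\frac zm\operatorname{tr}(z-\boldsymbol S)^{-1}\boldsymbol I$ by $O((\log n)^2n^{-1/2}|z-E|^{-1/4})$. By the choice of $\eta_0$,

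$$\boldsymbol H(z)=\theta_+(z)^{-1}\boldsymbol I+o(|z-E|^{1/2}).\tag{C.2}$$

We next locate the signal eigenvalues. We claim that

$$\eta_0+(\ell_j-E)_+\asymp\lambda_j\epsilon_j^2,\qquad j\le d.\tag{C.3}$$

Suppose first that $\lambda_j\le4(E+1)$. The upper bound follows from the inertia criterion and (C.2) at $z=\psi(\max(\theta_j,\theta_c)+a\epsilon_j)$, with a small constant $a>0$. If $\theta_j-\theta_c\ge\epsilon$, the lower bound follows in the same way at $z=\psi((\theta_j+\theta_c)/2)$. Otherwise $\epsilon_j\asymp\epsilon$, and the lower bound is trivial.

If $\lambda_j>4(E+1)$, then $\epsilon_j\asymp1$. Since $\boldsymbol V^H\boldsymbol S\boldsymbol V\succeq\boldsymbol I/2$, we have $\lambda_j/2\le\ell_j\le y_1\lambda_j$. This proves (C.3).

Now take $z_1=E+\mathrm i\eta_0$. The number $\theta_+(z_1)-\theta_c$ has modulus of order $\epsilon$ and argument tending to $\pi/4$. Thus $|1-\theta_j/\theta_+(z_1)|\asymp\epsilon_j$. By (C.1) and (C.2),

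$$\sum_i\log|z_1-\ell_i|-\sum_i\log|z_1-y_i|=\sum_{j\le d}\log(\lambda_j\epsilon_j)+O(1).\tag{C.4}$$

Replace each $\ell_i$ by $\tilde\ell_i=\min(\ell_i,E)$ and each $y_i$ by $\tilde y_i$. By (C.3), the term with index $j\le d$ in the first sum decreases by $\log(\lambda_j\epsilon_j^2/\epsilon^2)+O(1)$. By F1 and (19), all other changes total $O(\Lambda^2n^{-2/3}/\eta_0)=o(1)$.

Next replace $z_1$ by $E+\eta_0$ in both sums. The function $\log[\sqrt{u^2+\eta_0^2}/(u+\eta_0)]$ has total variation $\log2$ on $[0,\infty)$. By interlacing, the difference of the sums changes by $O(1)$. Since $T=-\log\epsilon$, we obtain

$$mU(E+\eta_0)-\sum_i\log(E+\eta_0-\tilde\ell_i)=\xi+dT+\sum_{j\le d}\log\frac{\epsilon_j}\epsilon+O(1).\tag{C.5}$$

Because $\min(\lambda_j\epsilon_j^2,1)\asymp\epsilon_j^2$, (C.3) shows that the second term of (10) cancels the last sum in (C.5) up to $O(1)$. Its total over $i>d$ is $o(1)$. This proves (25) for $t=1$.

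Finally, $|f'(x)|\le(\eta_0+|x-E|)^{-1}$, and $f$ is constant above $E+1$. F1 and (19) give $\sum_i(\eta_0+|\ell_i-E|)^{-1}=O(n)$. Since $n^{-3/4}=o(\eta_0)$, dividing the eigenvalues by $t$ changes the statistic by $O(n|t-1|)$. ∎

## Appendix D: Proof of Lemma 5

Let $x=E+\eta$ and $\theta=\theta_-(x)$. The Bayes factor is increasing in the eigenvalues, so we may replace $y_i$ by $\tilde y_i$ in (5). Consider the convex function

$$\chi(z)=n\theta z-\sum_i\log(z-\tilde y_i).$$

By (22), $|\chi'(x)|\le C\Delta_\eta/\eta$. If $a$ is small, then also $\chi''\asymp Q/\eta^2$ on $[E+\eta/2,E+2\eta]$. The minimizer $x'$ of $\chi$ therefore lies in this interval, and

$$\chi(x')\ge\chi(x)-C\Delta_\eta^2/Q.$$

We have $Z(n\theta)=e^{\chi(x')}\varrho(n\theta)$, where $\varrho$ is the density of a sum of independent exponential variables with rates $x'-\tilde y_i$. This density is log-concave, with mean $n\theta$ and variance $\chi''(x')\asymp n/\sqrt\eta$. A log-concave density with standard deviation $\sigma$ is at least $1/(8\sigma)$ at its mean [24, Lemma 5.5]. Hence

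$$\log Z(n\theta)\ge n\theta x-mU(x)+\xi_\eta-\tfrac12\log n+\tfrac14\log\eta-C-C\Delta_\eta^2/Q.$$

Stirling's formula gives $(m-1)!\,(n\theta)^{1-m}\asymp\sqrt n\,(c/(e\theta))^m$. On substituting into (5), the terms of order $n$ cancel by (4), and (26) follows. ∎
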